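# Limits of Weighting Latent Structured Predictive Scores When Predictors Outnumber Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted ensembles of continuous predictive scores can be fitted without labels under a Gaussian model in which dependent predictors share latent models. This paper asks how accurate such an ensemble can be when $M$ predictors are observed on $N\le M$ samples and the latent groups are unknown. We assume balanced classes, bounded parameters, and conditional independence of at least three quarters of the predictors. The ideal weights then have a signal-to-noise ratio (SNR) of order at least $M$. We prove that no method of choosing weights, even with labels, can guarantee an SNR above a constant times $j(30N)^{j/2}M^{1/(j+1)}$, for every integer $j\ge1$ with $M\ge(30N)^{j(j+1)/2}$. For $M=N^\alpha$ with $\alpha$ fixed, this gives a ceiling of $N^{\sqrt{2\alpha}+o(1)}$.

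Two algorithms that use no labels complement the bound. One runs in polynomial time and attains $N^{\lfloor\sqrt{\alpha/2}\rfloor-o(1)}$, so the optimal exponent has order $\sqrt\alpha$. The other uses exhaustive search and matches the bound up to a constant factor when $M\le N^3/\log^2N$.

## 1. Introduction

Many prediction problems offer a large collection of ready-made scores and few labels with which to judge them. Unsupervised ensemble learning combines the scores by using their agreement on unlabeled samples. The early methods treat the predictors as independent given the outcome (Dawid & Skene, 1979; Parisi et al., 2014). Jaffe et al. (2016) allowed unknown groups of dependent binary classifiers. Afshar, Chen, Han and Lin (2024) developed a Gaussian version for continuous scores, the structured unsupervised ensemble learning (SUEL) model. They estimate the groups from the sample covariance matrix and output a weighted sum of the scores.

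Dependence can remove most of the benefit of a large ensemble (Balasubramanian, Podkopaev, & Kasiviswanathan, 2026; Kohli, 2026). It is therefore natural to ask how much of this benefit a better algorithm could restore. Lower bounds for recovering a dependency graph (Varma et al., 2019) do not answer the question, because good weights may be found without recovering the groups.

The closest guarantees concern forecast combination and minimum-variance portfolios, which have essentially the same objective. Fan, Zhang and Yu (2012) bound the excess variance by the largest entrywise error of the covariance estimate. With labels and equally scaled scores, this certifies an SNR of order $\sqrt{N/\log M}$ in our setting. Shi, Su and Xie (2020) give additive risk guarantees under latent groups. Goldberg, Papanicolaou and Shkolnik (2018) show how to correct for one strong factor when $N$ is fixed and $M$ grows. These works do not determine how the attainable SNR grows with $M$, and we know of no earlier bound that does so under unknown latent groups.

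This paper studies that question in the SUEL model, under the assumptions of Section 2.1. Its contributions are the following.

- A layered latent structure is constructed on which no learned weights do well, even with labels. For $M=N^\alpha$, the guaranteed SNR is at most $N^{\sqrt{2\alpha}+o(1)}$, although the ideal weights attain order $N^\alpha$.
- A polynomial-time algorithm without labels attains $N^{\lfloor\sqrt{\alpha/2}\rfloor-o(1)}$ for each fixed $\alpha\ge2$. For large $\alpha$, the optimal exponent is thus known within a factor approaching two.
- A second algorithm shows that the optimal SNR has order exactly $\sqrt{MN}$ for $N\le M\le N^3/\log^2N$.

The rate $\sqrt{MN}$ is what the detection threshold for a covariance spike (Baik, Ben Arous, & Péché, 2005) would suggest. The main finding is that this rate fails beyond $M=N^3$. In general, the logarithm of the optimal SNR has order $\sqrt{\log M\log N}$ when $M\ge N$ is polynomial in $N$.

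Section 2 presents the model, the construction and the algorithms. Section 3 compares the bounds, and Section 4 concludes. The proofs of the lemmas and theorems are in the Supplemental materials.

## 2. Materials and methods

### *2.1 Problem setup*

The outcome $y$ is uniform on $\{-1,1\}$. The predictors are partitioned into groups $C_0,\dots,C_K$, and their scores on one sample are

$$f_i=b_ih_k+\theta_i\varepsilon_i,\qquad h_k=y+\tau_kZ_k,\qquad i\in C_k. \tag{1}$$

The variables $Z_k$ and $\varepsilon_i$ are standard normal, independent of each other and of $y$. This is the SUEL model with each latent model $h_k$ scaled to have class means $\pm1$. We set $\tau_0=0$, so that $C_0$ consists of conditionally independent predictors.

Let $\mathcal P_M$ be the class of these models with

$$b_i\in[1/2,1],\qquad \theta_i\in(0,1],\qquad \tau_k\in[0,1],\qquad |C_0|\ge3M/4.$$

The partition, the number $K$ and all parameters are unknown.

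The conditional covariance matrix $\Sigma$ of the score vector $f$ satisfies

$$w^T\Sigma w=\sum_k\tau_k^2\Big(\sum_{i\in C_k}b_iw_i\Big)^2+\sum_i\theta_i^2w_i^2. \tag{2}$$

We measure the ensemble $w^Tf$ by

$$\mathrm{SNR}(w)=\frac{\max(w^Tb,0)^2}{w^T\Sigma w},\qquad \mathrm{SNR}(0)=0.$$

When $w^Tb>0$, its classification error is $\Phi(-\sqrt{\mathrm{SNR}})$ and its area under the ROC curve is $\Phi(\sqrt{2\,\mathrm{SNR}})$. An upper bound on the SNR is therefore a lower bound on the error. Averaging over $C_0$, if that set were known, would give an SNR of at least $3M/16$.

***Definition 1*** – *$S^*(M,N)$ is the supremum of the numbers $x$ for which some procedure, given $N$ independent unlabeled samples, returns weights with $\mathrm{SNR}\ge x$ with probability at least $1/2$ under every model in $\mathcal P_M$. The quantity $S^*_{\rm lab}(M,N)$ is defined in the same way with labeled samples.*

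Clearly $S^*\le S^*_{\rm lab}$. The model with $|C_0|=M$ and $b_i=\theta_i=1$ shows that $S^*_{\rm lab}\le M$.

The weights in Property 2 of Afshar et al. (2024) depend only on the class-conditional distributions of each single score. Take $b_i=1$, unit conditional variances, and one dependent group of size $M/4$ with $\tau_1^2=1/2$. Those weights are then equal, and (2) shows that their SNR is at most 32, even with exact parameters. Thus $S^*$ measures how far they can be improved in the worst case.

### *2.2 A layered latent structure*

Fix an integer $j\ge1$ with $M\ge(30N)^{j(j+1)/2}$, and put

$$S=(30N)^{j/2}M^{1/(j+1)},\qquad s=(30N)^{-1/2}.$$

The dependent groups form $j$ layers. Layer $l$ has $K_l$ groups, each with $\tau_k=\sigma_l$, where

$$\sigma_l=s^{\,j+1-l},\qquad K_l=\lceil 8S\sigma_l^2\rceil.$$

The condition on $M$ says that $S\sigma_1^2\ge1$, so $8\le K_l\le9S\sigma_l^2$. Define

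$$\kappa_l=\prod_{m<l}\frac2{K_m},\qquad P_l=\frac{\sqrt{\kappa_l}}{16}.$$

Each predictor independently joins a given group $k$ of layer $l$ with probability $p_k=P_l/K_l$. Otherwise it joins $C_0$. Since $\kappa_l\le4^{1-l}$, it joins $C_0$ with probability $p_0\ge7/8$. Finally, set $b_i=1$ and $\theta_i^2=1-\tau_k^2$ for $i\in C_k$, so that all predictors have the same marginal distribution.

The first layer alone holds the simple average to an SNR of order $S$. A learner can try to cancel its noise by using the trace it leaves in the training scores. The second layer has larger correlations and fewer members, and it makes that cancellation costly. Each further layer protects the one before it in the same way.

### *2.3 Properties of the layered structure*

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, and write $\|\cdot\|_q$ for the norm of $L^q(\gamma)$. For $0\le\rho<1$, let $L_z^\rho$ be the density of $\mathcal N(\rho z,(1-\rho^2)I)$ with respect to $\gamma$. Let $z_k\in\mathbb R^N$ list the values of $Z_k$ on the training samples, and put $L_k=L_{z_k}^{\tau_k}$. In particular $L_0=1$.

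The first lemma reduces the statistical problem to an approximation problem.

***Lemma 1*** – *In the layered structure, let $v_0=0$ and let $v_1,\dots,v_K$ be real functions of $(z_1,\dots,z_K)$. Put $G=\sum_{k\ge0}p_k(1-v_k)L_k$. Any weights $\hat w$ computed from the labeled samples satisfy*

$$E\,\mathrm{SNR}(\hat w)\le 9\,E\sum_{k\ge1}\frac{v_k^2}{\tau_k^2}+12M\,E\|G\|_2^2.$$

The second lemma solves the approximation problem.

***Lemma 2*** – *The $v_k$ can be chosen so that $E\sum_{k\ge1}v_k^2/\tau_k^2\le2601\,jS$ and $E\|G\|_2^2\le S/M$.*

Its proof lets each layer approximate, by random sampling, the error left by the earlier layers. The sampling step is Maurey's empirical method (Pisier, 1981), and the iteration is controlled by hypercontractivity (Nelson, 1973). The cancellation is related in spirit to moment matching for Gaussian mixtures (Wu & Yang, 2020). Here, however, the component locations are random and cannot be designed.

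***Theorem 1*** – *For all positive integers $N,j,M$ with $M\ge(30N)^{j(j+1)/2}$,*

$$S^*_{\rm lab}(M,N)\le10^5\,j\,(30N)^{j/2}M^{1/(j+1)}.$$

These three statements are proved in Sections S1 and S2.

### *2.4 Removing the need for labels*

For the algorithms, we assume $N\le M\le N^{\alpha_0}$ with $\alpha_0$ fixed. "With high probability" means with probability tending to one as $N\to\infty$, uniformly over this range and over $\mathcal P_M$. Put $\epsilon=N^{-1/3}$.

***Lemma 3*** – *There is a polynomial-time procedure without labels that, with high probability, does the following. From the first $\lceil N/2\rceil$ samples it computes $\hat b\in[1/2,1]^M$ with $\max_i|\hat b_i-b_i|=O(\epsilon)$. It then recovers all labels of the remaining samples.*

The proof, in Section S3, uses the triplet identity familiar from weak supervision (Fu et al., 2020).

Multiplying each remaining sample by its label gives independent *aligned vectors*, with entries $b_i(1+\tau_kZ_k)+\theta_i\varepsilon_i$. The difference of two aligned vectors, divided by $\sqrt2$, is a *noise vector*, with entries $b_i\tau_kZ_k+\theta_i\varepsilon_i$. In both expressions the $Z_k$ and $\varepsilon_i$ are again independent standard normal variables. The algorithms use disjoint blocks of such vectors.

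### *2.5 Estimating the weights by screening and spectral correction*

The first algorithm discards strongly correlated sets of predictors. It then cancels the large latent factors that remain. The subtraction of the noise level in Step 2 is related to the bias correction of Goldberg et al. (2018).

**Algorithm 1: Screening and spectral correction**

**Input:** $\hat b$, two blocks of $n=\lfloor N/8\rfloor$ noise vectors, and a large absolute constant $D$.

1. Let $\xi_i\in\mathbb R^n$ list the values of predictor $i$ in the first block. Find a largest set $J$ of predictors such that
$$\Big\|\sum_{i\in A}\xi_i\Big\|\le\sqrt{|A|n}+2|A|\sqrt{\log M}\quad\text{for all }A\subseteq J. \tag{3}$$
Give weight zero to the other predictors, and restrict all vectors to $J$.
2. Let $X$ be the $|J|\times n$ matrix of the second block. Put
$$\Lambda=\sqrt{M/n}+\frac{M\log M}{n^2},\qquad \hat\mu=\lambda_{\min}(X^TX)-D\Lambda n,\qquad W=X^TX-\hat\mu I.$$

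**Output:** $\hat w=\hat b-XW^{-1}X^T\hat b$.

***Theorem 2*** – *There is an absolute constant $c>0$ such that, for $N\le M\le N^{\alpha_0}$, Algorithm 1 satisfies with high probability*

$$\mathrm{SNR}(\hat w)\ge c\min\{\sqrt{MN},\,N^2/\log M\}.$$

The proof is in Section S4. Step 1 is an exhaustive search.

### *2.6 Estimating the weights by tensor products*

The second algorithm multiplies scores across blocks. Tensor products are a standard way to separate more mixture components than there are dimensions (Bhaskara et al., 2014). Here no component is recovered. If many groups have comparable strength in the product space, Step 2 spreads the weights over them, and their noise averages out. Otherwise few groups matter, and Step 3 cancels them.

**Algorithm 2: Tensor-product weights of degree $d$**

**Input:** $\hat b$, $2d$ blocks of noise vectors and $d+1$ blocks of aligned vectors, each of size $n=\lfloor N/(10d+2)\rfloor$. Put $\eta=M^{-1/2}$.

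1. Let $x_i^r\in\mathbb R^n$ list the values of predictor $i$ in noise block $r$, divided by $\sqrt n$. Put
$$\phi_i=x_i^1\otimes\cdots\otimes x_i^d,\qquad \phi_i'=x_i^{d+1}\otimes\cdots\otimes x_i^{2d},\qquad T=\frac1M\sum_i\hat b_i\phi_i\phi_i'^T.$$
Let $\omega_i$ be the product of the sample means of predictor $i$ in the first $d$ aligned blocks.
2. For each $t\le1$ in the grid $\{\eta,2\eta,4\eta,\dots\}$, form the candidate
$$w_i=\phi_i^TA_t\phi_i'/M,\qquad A_t=T(I+T^TT/t^2)^{-1}.$$
3. Form one more candidate $w_i=(c_0\omega_i-c^T\phi_i)/M$, choosing $c_0\in\mathbb R$ and $c\in\mathbb R^{n^d}$ to maximize $\hat b^Tw$ subject to
$$Q(c_0,c):=c_0^2+\eta\|c\|^2+\eta^{-1}\Big\|\sum_iw_i\phi_i'\Big\|^2\le1.$$

**Output:** The candidate whose ensemble score has the largest ratio of sample mean to sample standard deviation on the last aligned block.

Step 3 requires only the solution of a linear system. For fixed $d$, the algorithm therefore uses polynomially many arithmetic operations.

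***Theorem 3*** – *Fix $d\ge1$ and $\alpha_0$. There is a constant $C$ such that, for $N\le M\le N^{\alpha_0}$, Algorithm 2 satisfies with high probability*

$$\mathrm{SNR}(\hat w)\ge\frac{\min\{N^d,\,M^{1/(2d)}\}}{\log^CN}.$$

The proof is in Section S5.

## 3. Results

Define

$$\beta(\alpha)=\min_{j=0,1,2,\dots}\Big\{\frac j2+\frac\alpha{j+1}\Big\}.$$

This function interpolates linearly between the points $(j(j+1)/2,\,j)$. These points lie on or below the concave curve $\sqrt{2\alpha}$, so $\beta(\alpha)\le\sqrt{2\alpha}$.

***Corollary 1*** – *Fix $\alpha\ge1$ and let $M=\lfloor N^\alpha\rfloor$. As $N\to\infty$,*

$$N^{\lfloor\sqrt{\alpha/2}\rfloor-o(1)}\le S^*\le S^*_{\rm lab}\le N^{\beta(\alpha)+o(1)}.$$

*For $\alpha\le3$, both quantities equal $N^{(\alpha+1)/2+o(1)}$. Uniformly over $N\le M\le N^3/\log^2N$, both have order $\sqrt{MN}$.*

For the upper bounds, apply Theorem 1 with the largest $j$ such that $j(j+1)/2<\alpha$, and use $S^*_{\rm lab}\le M$ if this $j$ is zero. For the uniform statement, use $j=1$ when $M\ge30N$ and $S^*_{\rm lab}\le M$ otherwise. The lower bounds follow from Theorem 2 and, when $\alpha\ge2$, from Theorem 3 with $d=\lfloor\sqrt{\alpha/2}\rfloor$.

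Table 1. Exponent of $N$ in the worst-case SNR when $M=N^\alpha$.

| $\alpha$ | 2 | 3 | 6 | 18 | 50 | 200 |
|---|---|---|---|---|---|---|
| Ideal weights | 2 | 3 | 6 | 18 | 50 | 200 |
| Ceiling for learned weights (Theorem 1) | 1.5 | 2 | 3 | 5.5 | 9.5 | 19.5 |
| Attained without labels (Theorems 2 and 3) | 1.5 | 2 | 2 | 3 | 5 | 10 |
| Marginal weights of Afshar et al. | 0 | 0 | 0 | 0 | 0 | 0 |

The optimal exponent changes behavior at $\alpha=3$. It equals $(\alpha+1)/2$ up to that point and is at most $1+\alpha/3$ afterwards.

The bounds can also be read as sample requirements. Let $\delta=1/(2d)$ for a positive integer $d$, and let $N$ be a fixed power of $M$. An SNR of $M^{\delta-o(1)}$ requires $N\ge M^{\delta^2/2-o(1)}$ samples, even if they are labeled. It is attained with $M^{2\delta^2}$ unlabeled samples.

## 4. Conclusion

Unknown latent groups sharply limit the gain from adding predictors to a weighted ensemble, even when most predictors are conditionally independent. With $N^\alpha$ predictors, the best guaranteed SNR over $\mathcal P_M$ is $N^{\Theta(\sqrt\alpha)}$. This order is the same with and without labels, and it can be reached in polynomial time.

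The results have three limitations. First, the exact exponent is determined only for $\alpha\le3$, and we do not know whether $\beta(\alpha)$ is attained for larger $\alpha$. Second, Theorem 1 covers weighted sums, which are the output of the SUEL method, and makes no claim about nonlinear rules. Third, the bounds are worst-case statements for $M\ge N$. They do not restrict applications with few scores and many samples, such as the gene study of Afshar et al. (2024).

## Supplemental materials

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### *S1. Proof of Lemma 1*

Let $k(i)$ be the group of predictor $i$, and let $\xi_i\in\mathbb R^N$ list its training residuals $f_i-y$. Let $\mathcal F$ be generated by the labels, all $\xi_i$, all $z_k$ and the randomness of the procedure.

Given $z=(z_k)$, the pairs $(k(i),\xi_i)$ are independent. Each $\xi_i$ has density $\bar L=\sum_kp_kL_k\ge1/2$ with respect to $\gamma$. Given $\mathcal F$, the indices $k(i)$ are therefore independent, and

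$$\bar v_i:=E[v_{k(i)}\mid\mathcal F]=\frac{\sum_kp_kv_kL_k(\xi_i)}{\bar L(\xi_i)}=1-\frac{G(\xi_i)}{\bar L(\xi_i)}.$$

The weights $w=\hat w$ are $\mathcal F$-measurable. We may assume $\|w\|=1$. Since $\theta_i^2\ge1/2$, we then have $w^T\Sigma w\ge1/2$. Put $V=\sum_{k\ge1}v_k^2/\tau_k^2$ and split the signal as

$$\sum_iw_i=\sum_iw_iv_{k(i)}+\sum_iw_i(\bar v_i-v_{k(i)})+\sum_iw_i(1-\bar v_i).$$

By (2) and Cauchy–Schwarz over the groups, the square of the first sum is at most $V\,w^T\Sigma w$.

Given $\mathcal F$, the second sum has independent centered terms. Its conditional second moment is at most $\max_kv_k^2\le V$.

The square of the third sum is at most $\sum_i(1-\bar v_i)^2$. Given $z$, this has expectation

$$M\int G^2/\bar L\,d\gamma\le2M\|G\|_2^2.$$

Combining the three bounds gives $E\,\mathrm{SNR}(w)\le3\,(EV+2EV+4M\,E\|G\|_2^2)$. ∎

### *S2. Proofs of Lemma 2 and Theorem 1*

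Let $U_\rho g(x)=E\,g(\rho x+\sqrt{1-\rho^2}\,z)$, where $z\sim\gamma$. We use the standard properties of the Mehler kernel:

$$U_\rho U_{\rho'}=U_{\rho\rho'},\qquad U_\rho L_z^{\rho'}=L_z^{\rho\rho'},\qquad E_{z\sim\gamma}[g(z)L_z^\rho]=U_\rho g.$$

We also use Nelson's inequality $\|U_{1/\sqrt3}\,g\|_4\le\|g\|_2$.

Put $\rho=\sqrt3\,s$ and $t=\rho^2=1/(10N)$. A Gaussian integral gives

$$\|L_z^\rho\|_2^2=(1-t^2)^{-N/2}\exp\Big(\frac{t\|z\|^2}{1+t}\Big).$$

Consequently,

$$E_{z\sim\gamma}\|L_z^\rho\|_2^4\le(1-t^2)^{-N}(1-4t)^{-N/2}\le0.99^{-1}\,0.6^{-1/2}<2. \tag{4}$$

**The recursion.** Let $g_1$ be the constant function $p_0$. For $l=1,\dots,j$, define

$$g_{l+1}=U_sg_l-\frac1{K_l}\sum_{k\in\text{layer }l}g_l(z_k)L_{z_k}^s. \tag{5}$$

The function $g_l$ depends only on the layers before $l$.

Let $\tilde g_{l+1}$ be the right side of (5) with $\rho$ in place of $s$, keeping the same $g_l$. Then $g_{l+1}=U_{1/\sqrt3}\,\tilde g_{l+1}$. Given $g_l$, the function $\tilde g_{l+1}$ is an average of $K_l$ independent centered elements of $L^2(\gamma)$. Nelson's inequality, Cauchy–Schwarz and (4) give

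$$E\big[\|g_{l+1}\|_4^2\mid g_l\big]\le\frac1{K_l}E_{z\sim\gamma}\big[g_l(z)^2\|L_z^\rho\|_2^2\big]\le\frac2{K_l}\|g_l\|_4^2.$$

By induction, $E\|g_l\|_2^2\le E\|g_l\|_4^2\le\kappa_l$ for $l\le j+1$.

**The coefficients.** For $k$ in layer $l$, take $v_k=1+g_l(z_k)/P_l$. Since $z_k$ is independent of $g_l$, we have $Ev_k^2\le(1+16)^2=289$. Therefore

$$E\sum_{k\ge1}\frac{v_k^2}{\tau_k^2}\le289\sum_l\frac{K_l}{\sigma_l^2}\le2601\,jS.$$

Put $\sigma_{j+1}=1$ and apply $U_{\sigma_{l+1}}$ to (5). Since $p_k(1-v_k)=-g_l(z_k)/K_l$, this gives

$$U_{\sigma_{l+1}}g_{l+1}-U_{\sigma_l}g_l=\sum_{k\in\text{layer }l}p_k(1-v_k)L_k.$$

Summing over $l$ shows that $G=g_{j+1}$. Hence

$$E\|G\|_2^2\le\kappa_{j+1}\le\prod_{l=1}^j\frac1{S\sigma_l^2}=\frac{(30N)^{j(j+1)/2}}{S^j}=\frac SM.$$

This proves Lemma 2.

**Proof of Theorem 1.** The expected number of predictors outside $C_0$ is at most $M/8$. By Markov's inequality, the random model belongs to $\mathcal P_M$ with probability at least $1/2$. A procedure that guarantees $x$ in the sense of Definition 1 thus has $E\,\mathrm{SNR}\ge x/4$. Lemmas 1 and 2 give

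$$x\le4(9\cdot2601\,j+12)S\le10^5jS.\qquad∎$$

### *S3. Proof of Lemma 3*

Let $r_{il}=Ef_if_l=b_ib_l+\Sigma_{il}$, and let $\hat r_{il}$ be its empirical value on the first half of the samples. The products $f_if_l$ are uniformly subexponential. Bernstein's inequality and a union bound give $\max_{i,l}|\hat r_{il}-r_{il}|\le\epsilon$ with high probability. Assume this event.

If $i,l,m$ are distinct and $l,m\in C_0$, then $r_{il}r_{im}/r_{lm}=b_i^2$. For each $i$, such pairs $\{l,m\}$ form a fraction at least $9/16-o(1)$ of all pairs not containing $i$. The median of the empirical ratios over all these pairs is therefore $b_i^2+O(\epsilon)$. Clip it to $[1/4,1]$ and take its square root to obtain $\hat b_i$.

Keep those $i$ for which $\hat r_{il}-\hat b_i\hat b_l\le\sqrt\epsilon$ for all $l\ne i$. For large $N$, every member of $C_0$ is kept, and any two kept predictors have $\Sigma_{il}\le2\sqrt\epsilon$.

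On a new sample, $y$ times the average of the kept scores is Gaussian with mean at least $1/2$ and variance $O(\sqrt\epsilon)$. The sign of that average recovers all remaining labels, except with probability at most $N\exp(-cN^{1/6})$. ∎

In the next two proofs we condition on a vector $\hat b$ that satisfies Lemma 3, and we analyze the algorithms with the true remaining labels. This changes their outputs only on an event of probability $o(1)$.

### *S4. Proof of Theorem 2*

All probabilistic bounds in this section hold with high probability.

**Screening.** Write $\xi_i=b_i\tau_kz_k+\theta_ie_i$, with independent standard Gaussian vectors $z_k,e_i\in\mathbb R^n$. By Gaussian concentration, $\|\sum_{i\in A}\theta_ie_i\|$ exceeds the right side of (3) with probability at most $M^{-2|A|}$. A union bound shows that this happens for no nonempty $A$. Thus $C_0$ is feasible in Step 1, which gives $|J|\ge3M/4$ and $|J\cap C_0|\ge M/2$.

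Also, $\|z_k\|\ge\sqrt n/2$ for all nonempty groups. Put $m_k=|J\cap C_k|$ and $\lambda_k=m_k\tau_k^2$. Taking $A=J\cap C_k$ in (3) gives

$$m_k\tau_k\sqrt n/4\le2\big(\sqrt{m_kn}+2m_k\sqrt{\log M}\big).$$

Hence $\lambda_k\le128+512\,m_k\log M/n$. The $\lambda_k$ that exceed 256 therefore sum to at most $1024\,M\log M/n\le1024\,\Lambda n$. Call a group large if $\lambda_k>2^{14}\Lambda$. There are at most $n/16$ large groups.

On $J$, write $\Sigma=BB^T+\Sigma_0$. The matrix $B$ has one column for each large group, with entries $\tau_kb_i$ on that group and zeros elsewhere. Since $\Lambda\ge1$ and $M\le\Lambda^2n$,

$$\|\Sigma_0\|=O(\Lambda),\qquad \operatorname{tr}\Sigma_0^2=O(\Lambda^2n).$$

**Concentration.** Write $X=BH+Y$. Here $H$ has independent standard normal entries, and $Y$ has independent $\mathcal N(0,\Sigma_0)$ columns. Put $X_0=BH$, and let $P$ be the orthogonal projection onto the column space of $B$.

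If a matrix $F$ has $n$ independent $\mathcal N(0,\Psi)$ columns, then

$$\|F^TF-(\operatorname{tr}\Psi)I\|=O\big(\sqrt{n\operatorname{tr}\Psi^2}+n\|\Psi\|\big).$$

This follows from Bernstein's inequality for the weighted chi-square variable $\|Fa\|^2$ and a $1/4$-net of unit vectors $a\in\mathbb R^n$. It implies $\|F\|^2=O(\operatorname{tr}\Psi+n\|\Psi\|)$. With $\mu=\operatorname{tr}\Sigma_0$ and $v\in\{b,\hat b\}$, we obtain

$$\begin{aligned}\|Y^TY-\mu I\|&=O(\Lambda n), & \|PY\|^2&=O(\Lambda n),\\ \|\Sigma_0^{1/2}Y\|^2&=O(\Lambda^2n), & \|Y^Tv\|^2&=O(\Lambda nM).\end{aligned} \tag{6}$$

Since $H$ has at most $n/16$ rows, $\|H^Tx\|\ge\sqrt n\|x\|/2$ for all $x$ (Vershynin, 2012, Corollary 5.35).

Using $X_0^TY=X_0^TPY$ and (6), we find an absolute constant $C_1$ such that

$$0.99\,X_0^TX_0-C_1\Lambda nI\preceq X^TX-\mu I\preceq1.01\,X_0^TX_0+C_1\Lambda nI.$$

The matrix $X_0$ has a nontrivial kernel, so $|\lambda_{\min}(X^TX)-\mu|\le C_1\Lambda n$. For $D\ge4C_1$ it follows that

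$$W\succeq0.99\,X_0^TX_0+\tfrac12D\Lambda nI. \tag{7}$$

**Signal.** For $v\in\{b,\hat b\}$, (6) and (7) give

$$\|W^{-1/2}X^Tv\|\le\|Pv\|/\sqrt{0.99}+O(\sqrt{M/D}). \tag{8}$$

We have $\|\hat b-b\|=o(\sqrt M)$ and $\|b\|^2-\|Pb\|^2\ge\sum_{i\in J\cap C_0}b_i^2\ge M/8$. For a sufficiently large constant $D$, therefore,

$$b^T\hat w\ge\|b\|^2-\|Pb\|^2/0.99-O(M/\sqrt D)-o(M)\ge M/10.$$

**Variance.** Put $a=W^{-1}X^T\hat b$, so that $\hat w=\hat b-X_0a-Ya$. By (8), $a^TWa=O(M)$. Then (7) gives $\|X_0a\|^2=O(M)$ and $\|a\|^2=O(M/(\Lambda n))$. With (6), this yields $\hat w^T\Sigma_0\hat w=O(\Lambda M)$.

The definition of $W$ gives $X^T\hat w=-\hat\mu a$. Subtracting $Y^T\hat w$, we get

$$H^TB^T\hat w=-Y^T\hat b+Y^TPX_0a+(Y^TY-\hat\mu I)a.$$

Each term on the right has squared norm $O(\Lambda nM)$. Hence $\|B^T\hat w\|^2=O(\Lambda M)$.

The total variance is $O(\Lambda M)$, so the SNR is at least a constant times $M/\Lambda$. ∎

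### *S5. Proof of Theorem 3*

In this section, $\lesssim$ and $\gtrsim$ hide constants and powers of $\log N$ that depend only on $d$ and $\alpha_0$. Probabilistic bounds hold with high probability. By Markov's inequality, a nonnegative variable with mean $\lesssim x$ is itself $\lesssim x$. We use this fact a bounded number of times.

Two matrix inequalities are needed.

- **Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $X_k$ be independent centered $m\times m$ matrices with $\|X_k\|\le r$. Suppose that $\|\sum EX_kX_k^T\|$ and $\|\sum EX_k^TX_k\|$ are at most $\nu$. Then
$$P\Big(\Big\|\sum X_k\Big\|\ge x\Big)\le2m\exp\Big(-\frac{x^2}{2\nu+2rx/3}\Big).$$
- **Independent columns** (Vershynin, 2012, Theorem 5.62). Let $Y$ have $r\le m$ independent unit columns $y_k\in\mathbb R^m$ with $Ey_ky_k^T=I/m$. Then, whenever the right side is at most one,
$$E\|Y^TY-I\|\le C\Big(\log r\cdot E\max_k\sum_{l\ne k}(y_k^Ty_l)^2\Big)^{1/2}.$$

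**Step 1: reduction to group means.** Let $z_k^r\in\mathbb R^n$ list the values of $Z_k$ in noise block $r$. Define

$$u_k=n^{-d/2}z_k^1\otimes\cdots\otimes z_k^d,\qquad u_k'=n^{-d/2}z_k^{d+1}\otimes\cdots\otimes z_k^{2d}.$$

These vectors are independent and centered, with covariance $I/n^d$. Let $g_k$ be the product of the means of $1+\tau_kZ_k$ over the first $d$ aligned blocks. Simultaneously for all nonempty groups, $\|u_k\|$, $\|u_k'\|$ and $g_k$ are $1+o(1)$.

Given all latent variables, the quantities $\omega_i,\phi_i,\phi_i'$ are mutually independent, also across $i$. For $i\in C_k$, their conditional means are

$$b_i^dg_k,\qquad b_i^d\tau_k^du_k,\qquad b_i^d\tau_k^du_k'.$$

Let $\zeta_i$ be a bounded deterministic multiple of one of $\omega_i$, $\phi_i$, $\omega_i\phi_i'$ and $\phi_i\phi_i'^T$. Let $\bar\zeta_i$ be its conditional mean, and put $\Delta_k=M^{-1}\sum_{i\in C_k}(\zeta_i-\bar\zeta_i)$. In Euclidean or Frobenius norm, $E\|\zeta_i\|^2=O(1)$. Conditional independence therefore gives

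$$\sum_k\|\Delta_k\|^2+\Big\|\sum_k\Delta_k\Big\|^2+\frac1{M^2}\sum_i\|\zeta_i\|^2\lesssim\frac1M. \tag{9}$$

Every candidate is linear in these features. Let $\chi$ be the Euclidean norm of its coefficients, so that $\chi=\|A_t\|_F$ or $\chi=\|(c_0,c)\|$. Let $\bar w$ be obtained by replacing the features by their conditional means while keeping the coefficients. By (2), (9) and Cauchy–Schwarz, simultaneously for all coefficients,

$$w^T\Sigma w\lesssim\sum_k\tau_k^2\Big(\sum_{i\in C_k}b_i\bar w_i\Big)^2+\frac{\chi^2}M,\qquad |b^T(w-\bar w)|+|\hat b^T(w-\bar w)|\lesssim\frac\chi{\sqrt M}. \tag{10}$$

Likewise,

$$T=\sum_ka_ku_ku_k'^T+\Delta,\qquad a_k=\frac{\tau_k^{2d}}M\sum_{i\in C_k}\hat b_ib_i^{2d},\qquad\|\Delta\|_F\lesssim\eta.$$

In this section $p_k=|C_k|/M$. The $a_k$ are deterministic, and $2^{-2d-1}p_k\tau_k^{2d}\le a_k\le p_k\tau_k^{2d}$.

**Step 2: choice of a threshold.** Put

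$$\Gamma=\frac{n^d}{\log^{d+3}N},\qquad F(t)^2=\sum_{k:\,a_k\le t}a_k^2.$$

In *Case A*, some grid value satisfies $F(t)^2\ge\Gamma t^2$, and we let $t$ be the largest such value. It is below one because $\sum a_k\le1$. In *Case B*, no grid value does, and we let $t=\eta$.

Call $k$ heavy if $a_k>t$ and light otherwise. Write $\mathcal H$ and $\mathcal L$ for these deterministic sets, and put $F=F(t)$.

Every grid value $t'>t$ has $F(t')^2<\Gamma t'^2$. Fewer than $4\Gamma$ of the $a_k$ can thus lie in $(t'/2,t']$. In both cases,

$$|\mathcal H|=O(\Gamma\log N),\qquad F^2\le F(2t)^2\le4\Gamma t^2.$$

Let $U$ and $U'$ have the heavy $u_k$ and $u_k'$ as columns. After normalization, each column is a tensor product of $d$ independent uniform unit vectors. The largest squared inner product between two normalized columns has expectation $O((\log N/n)^d)$. The inequality for independent columns then gives

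$$\|U^TU-I\|+\|U'^TU'-I\|=o(1). \tag{11}$$

Next, condition on the norms of the $z_k^r$ and apply matrix Bernstein. Since $a_k\le t$ on $\mathcal L$ and $F^2/n^d=o(t^2)$,

$$\Big\|\sum_{\mathcal L}a_ku_ku_k'^T\Big\|\lesssim t,\qquad\Big\|\sum_{\mathcal L}a_k^2u_ku_k^T\Big\|\lesssim t^2. \tag{12}$$

For the second bound, first subtract the conditional mean, which has norm $O(F^2/n^d)$. The same bounds hold for any fixed coefficients that are $O(a_k)$.

**Step 3: Case A.** Consider the candidate with matrix $A=A_t$, and put $\Omega=\hat b^Tw=\operatorname{tr}(A^TT)$. In terms of the singular values $s_m$ of $T$,

$$\Omega=\sum_m\frac{s_m^2}{1+s_m^2/t^2},\qquad\|A\|\le t,\qquad\|A^TT\|\le t^2,\qquad\|A\|_F^2\le\Omega.$$

Let $R_0=\sum_{\mathcal L}a_ku_ku_k'^T$ and $R=R_0+\Delta$. Then $\|R\|\lesssim t$. Let $P$ be the orthogonal projection onto the column space of $U$.

The diagonal terms in the expansion of $\|R_0\|_F^2$ sum to $(1+o(1))F^2$. The sum of the cross terms has second moment at most $2F^4n^{-2d}$. Moreover, $E\|PR_0\|_F^2\le F^2|\mathcal H|/n^d=o(F^2)$, and $\|\Delta\|_F\lesssim t\le F/\sqrt\Gamma$. Hence $\|(I-P)R\|_F=(1-o(1))F$.

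The singular values of $(I-P)R=(I-P)T$ are bounded by the corresponding singular values of $T$, and also by $\|R\|$. Therefore

$$\Omega\ge\frac{\|(I-P)R\|_F^2}{1+\|R\|^2/t^2}\gtrsim F^2\ge\Gamma t^2. \tag{13}$$

Let $\tilde a_k$ be $a_k$ with $b_i$ in place of $\hat b_i$. Then $\tilde a_k=(1+O(\epsilon))a_k$, and

$$\sum_{i\in C_k}b_i\bar w_i=\tilde a_k\,u_k^TAu_k'.$$

For light $k$, this is $O(a_kt)$. For heavy $k$, observe that $T-R=U\operatorname{diag}(a_k)U'^T$ and $\|A^T(T-R)\|\lesssim t^2$. By (11), $a_k\|A^Tu_k\|\lesssim t^2$ for all heavy $k$. Now (10), (13) and $1/M\le t^2$ give

$$w^T\Sigma w\lesssim F^2t^2+|\mathcal H|t^4+\Omega t^2\lesssim\Omega^2/\Gamma.$$

It remains to compare the true signal with $\Omega$. A second-moment calculation gives $\|\sum_{\mathcal L}(a_k-\tilde a_k)u_ku_k'^T\|_F\lesssim\epsilon F$. Adding the contributions of the heavy groups, the light groups and (10), we get

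$$|(\hat b-b)^Tw|\lesssim\epsilon|\mathcal H|t^2+\epsilon F\sqrt\Omega+t\sqrt\Omega\lesssim(\epsilon+\Gamma^{-1/2})\,\Omega.$$

Thus $b^Tw=(1+o(1))\Omega$, and $\mathrm{SNR}(w)\gtrsim\Gamma\gtrsim N^d$.

**Step 4: Case B.** Here $t=\eta$. The definitions of heavy and light give

$$\sum_{\mathcal H}\tau_k^{-2d}\le\frac1\eta,\qquad\sum_{\mathcal L}p_k^2\tau_k^{2d}=O(\eta). \tag{14}$$

Consider weights of the form used in Step 3 of the algorithm. Put $q_k=c_0g_k-\tau_k^dc^Tu_k$, so that $\bar w_i=b_i^dq_k/M$ on $C_k$. Also put $\pi_k=M^{-1}\sum_{i\in C_k}b_i^{2d}$, which has order $p_k$.

By (9), the vector $\sum_iw_i\phi_i'$ differs from $\sum_k\pi_k\tau_k^dq_ku_k'$ by a vector of norm $\lesssim\eta\chi$. The light part of the latter sum is

$$c_0\sum_{\mathcal L}\pi_k\tau_k^dg_ku_k'-\Big(\sum_{\mathcal L}\pi_k\tau_k^{2d}u_k'u_k^T\Big)c.$$

The first sum has second moment $O(\eta)$ by (14). The matrix has norm $\lesssim\eta$ by (12). Hence, simultaneously for all $(c_0,c)$,

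$$\Big\|\sum_iw_i\phi_i'-\sum_{\mathcal H}\pi_k\tau_k^dq_ku_k'\Big\|^2\lesssim\eta\,(c_0^2+\eta\|c\|^2). \tag{15}$$

*Every feasible point has small variance.* Suppose $Q(c_0,c)\le1$, so that $|c_0|\le1$ and $\|c\|^2\le1/\eta$. Then

$$\sum_kp_k^2\tau_k^{2d}q_k^2\lesssim\eta. \tag{16}$$

For the heavy terms, this follows from (15), (11) and the constraint. The light terms sum to $O(\eta+\sum_{\mathcal L}a_k^2(c^Tu_k)^2)$ by (14), and this is $\lesssim\eta$ by (12).

Groups with $\tau_k^{2d}\le\eta$ have $q_k=O(1)$ and $\tau_k^2\le\eta^{1/d}$. The other groups have $\tau_k^2\le\eta^{1/d-1}\tau_k^{2d}$. Thus (10) and (16) give

$$w^T\Sigma w\lesssim\sum_kp_k^2\tau_k^2q_k^2+\eta\lesssim\eta^{1/d}.$$

*Every feasible point has an accurately estimated signal.* Write $(\hat b-b)^T\bar w=\sum_k\delta_kq_k$, where the $\delta_k=O(\epsilon p_k)$ are deterministic. By Cauchy–Schwarz, (14) and (16), the heavy terms contribute $\lesssim\epsilon$. The light terms contribute at most

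$$O(\epsilon)+\|c\|\,\Big\|\sum_{\mathcal L}\delta_k\tau_k^du_k\Big\|\lesssim\epsilon,$$

since the last vector has second moment $O(\epsilon^2\eta)$. With (10), we obtain $|(\hat b-b)^Tw|\lesssim\epsilon+\sqrt\eta$.

*Some feasible point has large signal.* Take $c_0=1$, and let $c$ be the shortest vector that makes $q_k=0$ for all heavy $k$. By (11) and (14), it exists and $\|c\|^2=O(1/\eta)$. Then (15) gives $Q(1,c)\lesssim1$. With $\hat\pi_k=M^{-1}\sum_{i\in C_k}\hat b_ib_i^d$,

$$\hat b^T\bar w=\sum_{\mathcal L}\hat\pi_kg_k-c^T\sum_{\mathcal L}\hat\pi_k\tau_k^du_k.$$

The group $C_0$ is light and has $g_0=1$, so the first sum is at least $\frac34\,2^{-d-1}$. The vector $c$ depends only on the heavy groups. Given those groups, the second term has second moment $O(\|c\|^2\eta/n^d)=O(n^{-d})$. By (10), $\hat b^Tw$ is bounded below by a positive constant. Dividing $(1,c)$ by $\sqrt{Q(1,c)}$ produces a feasible point with $\hat b^Tw\gtrsim1$.

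The maximizer in Step 3 of the algorithm therefore has $b^Tw\gtrsim1$. Its SNR is $\gtrsim\eta^{-1/d}=M^{1/(2d)}$.

**Step 5: selection.** There are $O(\log N)$ candidates, all independent of the last block. On that block, the ensemble scores of a candidate $w$ are independent $\mathcal N(w^Tb,w^T\Sigma w)$ variables. Gaussian and chi-square tail bounds show that, simultaneously for all candidates, the sample ratio equals

$$(1+o(1))\Big(\frac{w^Tb}{\sqrt{w^T\Sigma w}}+o(1)\Big).$$

The best candidate has an SNR tending to infinity, so the selected candidate attains a fraction $1-o(1)$ of it. ∎
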